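# The Sample Complexity of Unified Repair Against Backdoor and Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model repair starts from a backdoored classifier and a small extra dataset. We determine how large that dataset must be when nothing is assumed about the architecture, the training procedure or the labeling rule. The inputs are $d$-dimensional, sub-Gaussian and observed with Gaussian noise, and the trigger is additive. Suppose the infected model resists adversarial perturbations of radius $r$ on clean inputs, where $r$ lies between a large constant and a small multiple of $\sqrt d$. Then $\Theta(\sqrt d/r)$ samples from the *poisoned* distribution are necessary and sufficient to undo the trigger while keeping adversarial robustness at radius $\Omega(r)$. The defense uses untargeted adversarial examples of the infected model to find the poisoned samples, and works even when no test on the data alone could find them. For models with no adversarial robustness, $\Theta(\sqrt d)$ samples are necessary and sufficient for all triggers of norm at least $d^{1/8}\log d$. With a *clean* extra dataset, $e^{\Omega(d)}$ samples can be necessary. The lower bounds hold against white-box defenders with unlimited computation.

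## 1 Introduction

A classifier can be attacked before or after it is trained. A backdoor attack makes it output a target label whenever a secret trigger is present [3]. An adversarial attack changes its prediction by a small perturbation of the input [12].

Niu et al. [1], extending Mu et al. [2], observed that adversarial examples of an infected model resemble its triggered inputs, and proved a form of this for logistic regression. Their Progressive Unified Defense (PUD) uses the observation to repair a model against both attacks, from a small extra dataset that may itself be poisoned. On some attacks PUD did better with a poisoned dataset than its simplified version did with a smaller clean one.

This raises three questions. Why should a dataset too small for retraining be large enough for repair? Is the poison in that dataset an obstacle or a resource? What do adversarial examples contribute?

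We answer these questions for additive triggers, the class analyzed in [1]. Our contributions are as follows.

1. **A connection valid for any architecture.** For an adversarially robust model, either the trigger is harmless or an untargeted adversarial perturbation gives a linear detector for it (Theorem 1).
2. **A unified defense.** A poisoned dataset of size $O(1+\sqrt d/r)$ suffices, however hard the task is to learn (Theorem 2). Estimating the trigger to within distance $r$ by averaging would take about $d/r^2$ samples, the square of this number. A variant handles non-robust models (Theorem 3).
3. **Matching lower bounds.** Both sample sizes are optimal up to constants, and exponentially many clean samples cannot replace the poisoned ones (Theorems 4 and 5).

The table summarizes the worst-case sample sizes. Lengths are in units of the input noise, and $\kappa$ is the sub-Gaussian constant of the data, treated as fixed.

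| Infected model | Trigger | Extra dataset | Sample size |
|---|---|---|---|
| robust at radius $r$, $C\kappa\le r\le c\sqrt d$ | any norm up to $d$ | poisoned | $\Theta(\sqrt d/r)$ |
| only accurate | norm at least $d^{1/8}\log d$ | poisoned | $\Theta(\sqrt d)$ |
| either of the above | as above | clean | $e^{\Omega(d)}$ needed |
| robust only at radius $c\kappa$ | any | poisoned | $e^{\Omega(d)}$ needed |

## 2 Related Work

### 2.1 Backdoor Attack

Fixed trigger patterns go back to [3], and [4] uses an additive one. Goldwasser et al. [5] construct computationally undetectable backdoors. Khaddaj et al. [6] argue that a trigger can be indistinguishable from a natural feature. The examples in Theorem 5 use that idea.

### 2.2 Backdoor Defense

Data filtering methods [7, 8] remove poisoned samples and retrain. Manoj and Blum [9] relate filtering to robust learning. These approaches need enough data to learn the task.

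The closest theory of repair is due to Christiano et al. [10] and Goldwasser et al. [11]. The former relate defendability to the complexity of the function class. The latter remove arbitrary backdoors when the input distribution is known and the labels are close to a Fourier-heavy, linear or polynomial function. Both prove impossibility results, for efficient defenders under cryptographic assumptions and for black-box defenders respectively.

We restrict the trigger, and in exchange allow an unknown input distribution and an arbitrary labeling rule. Our lower bounds are unconditional and white-box. To our knowledge, these are the first matching bounds for repair from poisoned data, and the first separation in favor of poisoned over clean data.

### 2.3 Connections between Adversarial and Backdoor Attacks

Weng et al. [15] found that adversarial training can make backdoors easier to plant. Our results show that adversarial robustness makes them cheaper to remove. AEVA [16] detects infected models through extreme values of adversarial perturbations. Recent experiments revisit the observation of [1, 2] in transformers [17], and also report settings where untargeted attacks do not favor the target label [18]. We do not require them to favor it.

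### 2.4 Techniques

The gap between $\sqrt d$ and $d$ is related to sample amplification for Gaussians [19], which motivated Theorem 3. Lemma 1 is in the spirit of information-theoretic bounds on selection bias [20]. Fawzi et al. [13] compare random and adversarial perturbations under a curvature assumption, which Lemma 1 does not need. Theorem 4 uses random coding near capacity [21] and soft covering [22]. Theorem 5(a) adapts the concentric spheres of [14].

## 3 The Connection between Backdoor and Adversarial Attacks

### 3.1 Preliminaries

**Task.** A $\kappa$-*task* is a distribution of $(x,y)\in\mathbb R^d\times[K]$ such that

$$x=\theta+Z,\qquad \mathbb E\,e^{\langle a,x-\mathbb Ex\rangle}\le e^{\kappa^2\|a\|^2/2}\quad\text{for all }a\in\mathbb R^d,$$

where $Z\sim N(0,I_d)$ is independent of $(\theta,y)$. In particular $\kappa\ge1$. The law of $(\theta,y)$ is otherwise arbitrary and unknown. Norms are Euclidean.

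**Backdoor attack.** The infected model is any nonconstant Borel function $f:\mathbb R^d\to[K]$. The trigger maps $x$ to $x+P$. The target label $l$ satisfies $\Pr(y=l)\le1/2$.

**Backdoor defense.** The extra dataset consists of independent samples

$$(z_i,y_i')=\begin{cases}(x_i,y_i)&\text{if }T_i=0,\\ (x_i+P,\ l)&\text{if }T_i=1,\end{cases}$$

where $T_i\sim\mathrm{Bernoulli}(\alpha)$ is independent of $(x_i,y_i)$ and $0<\alpha\le1/3$. As in [1], the goal is a model $F$ with $F(x)=F(x+P)=y$.

**Untargeted adversarial attack.** Define

$$\mathrm{err}_r(f)=\Pr\big(f(x+e)\ne y\text{ for some }\|e\|\le r\big),\qquad \varphi_k(q)=\mathrm{dist}\big(q,\{f\ne k\}\big).$$

Each margin function $\varphi_k$ is 1-Lipschitz. If $\varphi_{f(q)}(q)>0$, let $u(q)$ be the unit vector from $q$ toward a nearest point of the closure of $\{f\neq f(q)\}$, with ties broken measurably. Otherwise let $u(q)=0$. Thus $u(q)$ is the direction of a smallest untargeted adversarial perturbation.

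In Theorems 1–3, we fix $K,\kappa,\alpha$ and $\varepsilon\in(0,1)$, and take $d$ sufficiently large. The constant $C$ depends only on $\alpha$ and $\varepsilon$. Probabilities are over the extra dataset and an independent test pair $(x,y)$.

### 3.2 Two Observations

Split the extra dataset into batches $B_1,B_2,B_3$ of size $m$. Let $\bar z$ be the mean input of $B_1$, and put

$$Q_k=\frac1{2\alpha m}\sum_{i\in B_1:\ y_i'=k}(z_i-\bar z),\qquad k\in[K].\tag{1}$$

The vector $Q_l$ is a multiple of $P$ plus sampling noise of norm about $\sqrt{d/m}$. At our sample sizes this noise can be much longer than both $P$ and $r$.

The first observation is that the noise changes margins by only about $\sqrt d/m$.

**Lemma 1.** *Let $\xi$ be independent of $(\theta,Z)$, with $\mathbb Ee^{\langle a,\xi\rangle}\le e^{v\|a\|^2/2}$ for all $a$, where $0<v\le1/4$. Fix $a_0\in\mathbb R^d$, $\tau\in[0,1]$ and $\Delta\ge3v\sqrt d$. For every Borel vector field $u$ with $\|u\|\le1$ and every 1-Lipschitz function $\varphi$, each of the events*

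$$|\langle u(x+a_0+\tau\xi),\xi\rangle|>\Delta,\qquad|\varphi(x+a_0+\tau\xi)-\varphi(x+a_0)|>\Delta$$

*has probability at most $2e^{-\Delta^2/(8v)}$.*

The second observation is that an effective trigger must use up the margin of a clean input. The margin therefore falls somewhere along the ray $x+sQ_l$, and there the adversarial direction correlates with $Q_l$. By Lemma 1, the noise cannot account for this correlation, so it must come from $P$.

### 3.3 Theoretical Analysis

Let $h=d^{-3}$ and $S=\{0,h,2h,\dots,8\}$. Define

$$\Gamma=\max_{j\in B_2,\ k\in[K],\ s\in S}\big|\langle u(z_j+sQ_k),Q_k\rangle\big|,\tag{2}$$

and let $g$ be a direction $u(z_j+sQ_k)$ attaining the maximum.

**Theorem 1.** *Suppose*

$$r\ge C\kappa,\qquad m\ge C\kappa^2\big(1+\sqrt d/r\big),\qquad\|P\|\le d,\tag{3}$$

*and set $\Delta=r/200$. With probability at least $1-\varepsilon/2$, both of the following hold.*

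*(i) $|\langle g,P\rangle|\ge\Gamma-\Delta$.*

*(ii) If $\varphi_y(x)\ge r$, then $\varphi_y(x+tP)\ge r/2-2\Delta$ for every $t\in[0,1]$ with $16t(\Gamma+1)\le r$.*

On this event, if the trigger changes the prediction on an $r$-robust test input, then (ii) forces $16(\Gamma+1)>r$. By (i), $|\langle g,P\rangle|\ge r/20$. Clean inputs vary by only about $\kappa$ along $g$, so this one adversarial perturbation separates clean inputs from triggered ones.

The condition $\|P\|\le d$ serves only to fix the mesh $h$. It is mild, since two typical inputs are at distance $O(\sqrt d)$. The proofs are in Appendix A.

## 4 The Unified Defense Method

### 4.1 Overview

**Threat model.** The attacker knows the task and chooses $f$, $P$ and $l$ before the extra dataset is drawn. At test time it may add the trigger, an adversarial perturbation, or both. The perturbation may depend on the repaired model.

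**Defense setting.** The defender knows $\alpha$ and $r$, and can evaluate $f$ and $u$. It does not know $P$, $l$, or which samples are poisoned.

> **Algorithm 1**
>
> **Step 1 (rough trigger).** Compute $Q_1,\dots,Q_K$ from $B_1$ by (1).
>
> **Step 2 (adversarial attack).** Compute $\Gamma$ and $g$ from $B_2$ by (2). If $\Gamma\le8\Delta$, return $F=f$.
>
> **Step 3 (data purification).** Let $\mu$ be a median of $\langle g,z_i\rangle$ over $B_3$. Call $q\in\mathbb R^d$ *flagged* if $|\langle g,q\rangle-\mu|>\Gamma/2$.
>
> **Step 4 (model purification).** Let $\hat P$ be the mean of the flagged inputs in $B_3$ minus the mean of the others, or $0$ if either group is empty. Return $F(q)=f(q-\hat P)$ for flagged $q$, and $F(q)=f(q)$ otherwise.

The algorithm evaluates $u$ at $O(Kmd^3)$ points. Each prediction of $F$ uses one call to $f$.

### 4.2 Purification of a Robust Model

**Theorem 2.** *Under (3), for every $\kappa$-task and every $f$, the output of Algorithm 1 satisfies*

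$$\Pr\Big(F(x+e)=F(x+P+e)=y\ \text{ for all }\|e\|\le r/200\Big)\ \ge\ 1-\mathrm{err}_r(f)-\varepsilon.$$

Step 3 can make mistakes, so a fraction $t$ of the trigger may survive Step 4, and $t\|P\|$ need not be small. The choice of the maximum in (2) handles this. The model's sensitivity to the leftover trigger grows at most linearly in $\Gamma$, while the leftover fraction decays like $e^{-c\Gamma^2/\kappa^2}$.

Labels are used only to choose the $K$ subsets in (1). If Step 1 instead uses all $2^m$ subsets of $B_1$, the theorem holds without labels. The same sample size therefore suffices for all-to-all attacks, at exponential computational cost.

### 4.3 Purification of a Non-Robust Model

When the trigger is large, the data alone supply a detector. Replace Step 2 by the following.

> **Step 2′.** Compute $Q_k'$ from $B_2$ as in (1). Put $g_k=Q_k/\|Q_k\|$, or $0$ if $Q_k=0$. Let $\Gamma=\max_k|\langle g_k,Q_k'\rangle|$, and let $g$ be a maximizing $g_k$.

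**Theorem 3.** *Suppose $\|P\|\ge d^{1/8}\log d$ and $m=\lceil C\kappa^2\sqrt d\rceil$. For every $\kappa$-task and every $f$, this variant satisfies*

$$\max\big\{\Pr(F(x)\ne y),\ \Pr(F(x+P)\ne y)\big\}\le\mathrm{err}_0(f)+\varepsilon.$$

This variant runs in time $O(Kmd)$ and needs no adversarial examples. Theorems 2 and 3 are proved in Appendix B.

## 5 Comparison with Arbitrary Defenses

A *defender* now means any randomized rule that receives the whole function $f$ and some samples, and returns a model $F$. We use balanced labels $\{0,1\}$ and target $l=1$. Call a task, model and trigger an *$(r,\varepsilon)$-instance* if:

- $\mathrm{err}_r(f)\le\varepsilon$ and $\Pr(f(x+P)=1\mid y=0)\ge1-\varepsilon$;
- $\|P\|\le\sqrt d/20$, and some model $f^*$ has $\mathrm{err}_{\sqrt d/10}(f^*)\le\varepsilon$.

The second condition ensures that the trigger does not make the true label ambiguous, and that a model robust to both attacks exists.

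In Theorems 4 and 5, $\kappa_0$ is an absolute constant and $c,C>0$ depend only on $\varepsilon$. We take $d$ sufficiently large and any $r\ge0$ with $1+r\le c\sqrt d$. All proofs for this section are in Appendix C.

### 5.1 With a Poisoned Extra Dataset

**Theorem 4.** *Suppose a defender receives at most $c\sqrt d/(1+r)$ triggered samples, marked as such and with their true labels, and at most $e^{d/200}$ clean samples. There is an $(r,\varepsilon)$-instance with a $\kappa_0$-task and $\|P\|\ge\sqrt d/40$ on which*

$$\Pr(F(x+P)=y)\le\tfrac12+\varepsilon.$$

Such a defender can simulate a mixed dataset of size $c\sqrt d/(1+r)$. Hence Theorems 2 and 3 have the optimal dependence on $d$ and $r$ for every fixed $\kappa\ge\kappa_0$.

### 5.2 With a Clean Extra Dataset or Too Little Robustness

**Theorem 5.** *In each of the following cases, for every defender there is an $(r,\varepsilon)$-instance on which*

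$$\Pr(F(x+P)=1\mid y=0)\ \ge\ \Pr(F(x)=1\mid y=1)-\varepsilon.$$

*(a) The defender receives at most $e^{d/200}$ clean samples. The task is a $\kappa_0$-task and $\|P\|\ge d^{1/4}$.*

*(b) The defender receives at most $e^{d/200}$ samples, clean or triggered, and is told $P$. The task is a $\kappa$-task with $\kappa\le C(1+r)$.*

In both cases, a defender that keeps the target class accurate also keeps the backdoor. Theorem 3 repairs the instances of (a) with $O(\sqrt d)$ samples from the poisoned distribution, so poisoned data can be exponentially more useful than clean data. Part (b) shows that the condition $r\ge C\kappa$ in Theorem 2 is necessary up to the constant.

### 5.3 Data Filtering without the Model

**Proposition 6.** *Fix any task and draw $P\sim N(0,\rho^2I_d/d)$. Consider a detector built without access to $f$, from $m$ triggered samples and any number of clean ones. Its probabilities of flagging $x+P$ and of flagging $x$ differ by at most $\frac12\rho^2\sqrt{(m+1)/d}$.*

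For a trigger of constant norm, detection from the data alone thus takes $\Omega(d)$ samples. If that trigger is effective against a model robust at radius $C\kappa$, adversarial examples reduce this to $O(\sqrt d)$.

## 6 Conclusion

For additive triggers, the worst-case cost of repair is $\Theta(\sqrt d/r)$ samples, whatever the difficulty of the task. Poisoned samples supply the trigger, adversarial examples reveal which inputs carry it, and adversarial robustness determines how accurately it must be subtracted.

The results have limits. They concern one fixed additive trigger and inputs with Gaussian noise. The condition $r\ge C\kappa$, though necessary in the worst case, is demanding for strongly anisotropic data. Step 2 uses exact smallest adversarial perturbations, which can be hard to compute. We make no claim about the convergence of PUD's gradient-based fine-tuning.

## Appendix A: Proofs for Section 3

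Call $\xi$ *$v$-bounded* if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{v\|a\|^2/2}$ for all $a$. Taking $a=\sqrt{2b}\,G$ with $G$ standard Gaussian and averaging over $G$ gives

$$\mathbb Ee^{b\|\xi\|^2}\le(1-2bv)^{-d/2}\qquad(0\le 2bv<1).\tag{4}$$

If $w_i$ are fixed weights with sum zero, then $\sum_iw_ix_i$ is $(\kappa^2\sum_iw_i^2)$-bounded.

### A.1 Proof of Lemma 1

Condition on $\theta$ and absorb $\theta+a_0$ into $u$ and $\varphi$. Let $L=\exp(\tau\langle Z,\xi\rangle-\tau^2\|\xi\|^2/2)$. By (4),

$$\mathbb EL^2=\mathbb Ee^{\tau^2\|\xi\|^2}\le(1-2v)^{-d/2}\le e^{2vd}.$$

For $b>0$, a Gaussian change of variables and Cauchy–Schwarz give

$$\mathbb Ee^{b|\langle u(Z+\tau\xi),\xi\rangle|}=\mathbb E\big[L\,e^{b|\langle u(Z),\xi\rangle|}\big]\le\sqrt2\,e^{vd+b^2v}.\tag{5}$$

Here $\mathbb Ee^{2b|\langle u(Z),\xi\rangle|}\le2e^{2b^2v}$ because $u(Z)$ is independent of $\xi$.

Take $b=\Delta/(2v)$. Markov's inequality bounds the first probability by $\sqrt2\exp(vd-\Delta^2/(4v))$. Since $vd\le\Delta^2/(9v)$, this is at most $2e^{-\Delta^2/(8v)}$.

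For smooth $\varphi$,

$$|\varphi(Z+\tau\xi)-\varphi(Z)|\le\int_0^1|\langle\nabla\varphi(Z+s\xi),\xi\rangle|\,ds.$$

By Jensen's inequality, the left side obeys the moment bound (5). The bound passes to every 1-Lipschitz $\varphi$ by uniform approximation, and Markov's inequality applies as before. ∎

### A.2 Proof of Theorem 1

Set $v=4\kappa^2/(\alpha^2m)$. For large $C$, condition (3) gives

$$\Delta\ge1,\qquad v\le\tfrac14,\qquad\Delta\ge3v\sqrt d,\qquad\frac{\Delta^2}{16v}\ge\max\{2m,\sqrt d/6\}.$$

Each application of Lemma 1 with these parameters therefore fails with probability at most

$$2e^{-2m-\sqrt d/6}.\tag{6}$$

For $I\subseteq B_1$, put

$$w_i^I=\frac{\mathbf 1\{i\in I\}-|I|/m}{2\alpha m},\qquad\lambda_I=\sum_{i\in B_1}w_i^IT_i,\qquad\xi_I=\sum_{i\in B_1}w_i^Ix_i.$$

For fixed $I$, the weights sum to zero and their squares sum to at most $1/(16\alpha^2m)$. Thus $8\xi_I$ is $v$-bounded. Write $\lambda_k,\xi_k$ for the values at $I=\{i:y_i'=k\}$, so that $Q_k=\lambda_kP+\xi_k$. We use three events.

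**Event 1: $|\lambda_I|\le1$ for all $I$, $\lambda_l\ge1/8$, and $\|Q_l\|\le2d$.**

Let $\bar T$ and $\hat p$ be the fractions of $B_1$ that are poisoned and labeled $l$, respectively. Then

$$|\lambda_I|\le\frac{\bar T}{2\alpha},\qquad\lambda_l=\frac{\bar T(1-\hat p)}{2\alpha}.$$

We have $\mathbb E\bar T=\alpha$ and $\mathbb E(1-\hat p)\ge1/3$. By Hoeffding's inequality, the first two conditions fail with probability at most $\varepsilon/8$ when $C$ is large. Also $\mathbb E\|\xi_l\|\le\kappa\sqrt d/(2\alpha)$ by the triangle inequality. Hence $\|\xi_l\|\le d$ with probability $1-o(1)$, which gives the third condition.

**Event 2: for all $I\subseteq B_1$, $j\in B_2$, $k\in[K]$ and $s\in S$,**

$$|\langle u(z_j+s\lambda_IP+s\xi_I),\xi_I\rangle|\le\Delta,\tag{7}$$

$$|\varphi_k(x+s\lambda_IP+s\xi_I)-\varphi_k(x+s\lambda_IP)|\le\Delta.\tag{8}$$

Condition on all the $T_i$. This fixes each $\lambda_I$ and leaves the clean inputs independent. Apply Lemma 1 to $8\xi_I$ with $\tau=s/8$. There are $O((m+K)2^md^3)$ inequalities, so by (6) they all hold with probability $1-o(1)$.

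**Event 3: $|\langle u(x+sQ_k),Q_k\rangle|\le\Gamma$ for all $k$ and $s\in S$.**

Let $z_0=x+T_0P$ with a fresh $T_0\sim\mathrm{Bernoulli}(\alpha)$. Given $B_1$, the point $z_0$ is exchangeable with the $m$ inputs of $B_2$. Its maximum over $k,s$ strictly exceeds all of theirs with probability at most $1/(m+1)$. Since $\Pr(T_0=0)\ge2/3$, Event 3 fails with probability at most $2/m\le\varepsilon/8$.

All three events hold with probability at least $1-\varepsilon/2$. Assume that they do.

*Proof of (i).* For the maximizing $k$ in (2), inequality (7) gives

$$\Gamma=|\lambda_k\langle g,P\rangle+\langle g,\xi_k\rangle|\le|\langle g,P\rangle|+\Delta.$$

*Proof of (ii).* Write $Q=Q_l$ and suppose $\varphi_y(x)\ge r$. We show by induction that

$$\varphi_y(x+sQ)\ge r-s(\Gamma+1)\quad\text{for all }s\in S\text{ with }s(\Gamma+1)\le r/2.\tag{9}$$

This holds at $s=0$. Suppose it holds at $s-h$, and put $q=x+sQ$ and $\psi=\varphi_y(q)$. Then $\psi\ge r/2-h\|Q\|\ge1$. So $f(q)=y$, and $q+\psi u(q)$ lies in the closure of $\{f\ne y\}$. Therefore

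$$\varphi_y(q-hQ)\le\|\psi u(q)+hQ\|\le\psi+h\langle u(q),Q\rangle+\frac{h^2\|Q\|^2}{2\psi}\le\psi+h(\Gamma+1).$$

The last step uses Event 3 and $h\|Q\|^2\le4/d$. This proves (9).

Now take $t$ as in (ii), and let $s$ be the largest point of $S$ not exceeding $t/\lambda_l\le 8t$. By (9), $\varphi_y(x+sQ)\ge r/2$. By (8), $\varphi_y(x+s\lambda_lP)\ge r/2-\Delta$. Finally, $\|(t-s\lambda_l)P\|\le hd\le\Delta$. ∎

For the label-free version of Section 4.2, use the poisoned subset of $B_1$ in place of $\{i:y_i'=l\}$. Then $\hat p=\bar T$, and Event 2 already covers every subset.

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 2

Outside probability $\mathrm{err}_r(f)+\varepsilon/2$, we have $\varphi_y(x)\ge r$ and both conclusions of Theorem 1.

If $\Gamma\le8\Delta=r/25$, then (ii) applies with $t=1$. Both $x$ and $x+P$ have margin greater than $\Delta$, so $F=f$ succeeds.

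Suppose $\Gamma>8\Delta$. By (i), $|\langle g,P\rangle|>7\Gamma/8$.

**Data purification.** Call a clean input $x'$ *central* if $|\langle g,x'-\mathbb Ex\rangle|\le\Gamma/8$. Given $B_1$ and $B_2$, a fresh clean input fails to be central with probability at most

$$\beta=2e^{-\Gamma^2/(128\kappa^2)}.$$

Since $\Gamma>C\kappa/25$, we may assume $\sqrt\beta\le\min\{\alpha/4,\varepsilon/16\}$. By Markov's and Hoeffding's inequalities, outside a further probability $\varepsilon/4$:

- $x$ is central;
- at most $\sqrt\beta\,m$ of the clean inputs $x_i$ underlying $B_3$ are not central;
- the poisoned fraction of $B_3$ lies in $[\alpha/2,2/5]$.

More than half of $B_3$ is then unpoisoned and central, so $|\mu-\langle g,\mathbb Ex\rangle|\le\Gamma/8$. For central $x'$ and $\|e\|\le\Delta$,

$$|\langle g,x'+e\rangle-\mu|\le\tfrac\Gamma4+\Delta<\tfrac\Gamma2,\qquad|\langle g,x'+P+e\rangle-\mu|\ge\tfrac{5\Gamma}8-\Delta>\tfrac\Gamma2.\tag{10}$$

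Thus $x+e$ is not flagged and $x+P+e$ is flagged. Moreover, the flagged set $I\subseteq B_3$ differs from the poisoned set in at most $\sqrt\beta\,m$ indices, so

$$\alpha m/4\le|I|\le m/2.\tag{11}$$

**Model purification.** Let $1-t_I$ be the mean of $T_i$ over $I$ minus its mean over $B_3\setminus I$. Let $\zeta_I$ be the same difference of means for the $x_i$. Then

$$\hat P=(1-t_I)P+\zeta_I,\qquad0\le t_I\le4\sqrt\beta/\alpha\le1.$$

For large $C$,

$$16t_I(\Gamma+1)\le\frac{64\sqrt2}\alpha(\Gamma+1)e^{-\Gamma^2/(256\kappa^2)}=O(\kappa/\alpha)\le r.$$

Theorem 1(ii) therefore gives $\varphi_y(x+t_IP)\ge r/2-2\Delta$.

It remains to account for $\zeta_I$. Condition only on the $T_i$. For each fixed set $I$ satisfying (11), $t_I$ is fixed and $-\zeta_I$ is $v$-bounded, because $4/\alpha+2\le4/\alpha^2$. Apply Lemma 1 and (6), with a union bound over all such sets and all $K$ labels. Outside probability $o(1)$, this gives

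$$\varphi_y(x+P-\hat P)=\varphi_y(x+t_IP-\zeta_I)\ge r/2-3\Delta>\Delta.$$

Hence, for all $\|e\|\le\Delta$, we have $F(x+P+e)=f(x+P-\hat P+e)=y$ and $F(x+e)=f(x+e)=y$. ∎

### B.2 Proof of Theorem 3

Keep the notation of A.2, with primes for the quantities computed from $B_2$. Now $v=O(d^{-1/2})$. With probability $1-o(1)$, the following hold.

- We have $|\lambda_k|,|\lambda_k'|\le1$ for all $k$, and $\lambda_l,\lambda_l'\ge1/8$, as in Event 1.
- We have $\|\xi_l\|^2\le4v(d+m)=O(\sqrt d)$. This follows from (4) with $b=1/(4v)$ and a union bound over the $2^m$ subsets.
- We have $|\langle\xi_l,P\rangle|\le\|P\|\log d$ and $|\langle\xi_k',g_k\rangle|\le\log d$ for all $k$. This follows from Markov's inequality, since $\mathbb E|\langle\xi_k,a\rangle|\le\kappa\|a\|/(2\alpha)$ for each fixed $a$, and $g_k$ is independent of $B_2$.

Consequently,

$$\langle g_l,P\rangle\ge\frac{\|P\|^2/8-\|P\|\log d}{\|P\|+O(d^{1/4})}=\Omega(\log^2d).$$

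It follows that $\Gamma=\Omega(\log^2d)$ and $|\langle g,P\rangle|\ge\Gamma-\log d\ge7\Gamma/8$.

In the notation of B.1, $(m+1)\beta=o(1)$. With probability $1-o(1)$, therefore, $x$ and all inputs underlying $B_3$ are central, and the poisoned fraction lies in $[\alpha/2,2/5]$. By (10) with $\Delta=0$, the flags of $x$, of $x+P$ and of all of $B_3$ are correct. On this event,

$$F(x)=f(x),\qquad F(x+P)=f(x-\zeta),$$

where $\zeta=\zeta_I$ for the true poisoned set $I$.

Condition only on the $T_i$, with poisoned fraction in the range above. Then $\zeta$ is $v$-bounded and independent of the test pair. With $\zeta'$ an independent copy, (4) gives

$$1+\chi^2\big(\mathrm{Law}(Z-\zeta)\,\|\,\mathrm{Law}(Z)\big)=\mathbb Ee^{\langle\zeta,\zeta'\rangle}\le\mathbb Ee^{v\|\zeta\|^2/2}\le(1-v^2)^{-d/2}.$$

For large $C$ we have $v\sqrt d\le\varepsilon/2$, and the two laws are within total variation distance $\varepsilon/2$. The same is then true of $(x-\zeta,y)$ and $(x,y)$. Thus $\Pr(f(x-\zeta)\ne y)\le\mathrm{err}_0(f)+\varepsilon/2$. ∎

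## Appendix C: Proofs for Section 5

### C.1 A Common Construction

Call a law on $\mathbb R^d$ *$R$-regular* if $\|\theta\|\le R\sqrt d$ and $\Pr(|\langle a,\theta\rangle|>t)\le2e^{-t^2/R^2}$ for all unit $a$ and $t>0$. For $R\ge1$, this implies that $\theta+Z$ is $O(R)$-sub-Gaussian [24, Ch. 2]. Regularity is preserved by mixtures.

**Lemma 2.** *Fix $c_1>0$. The empirical law of $N\ge e^{c_1d}$ independent draws from an $R$-regular law is $O(R)$-regular with probability $1-o(1)$. The implied constant depends only on $c_1$.*

*Proof.* By the VC inequality [24, Ch. 8], the largest sampling error over halfspaces has expectation $O(\sqrt{d/N})$. So with probability $1-o(1)$, every empirical tail exceeds the true tail by at most $N^{-1/3}$. For $t\le R\sqrt d$, this is at most $e^{-c_1t^2/(3R^2)}$. For larger $t$, the empirical tail is zero. ∎

Let $p=\lfloor d/2\rfloor-1$. Each proof below specifies regular *population* laws $\pi_0,\pi_1$ for the first $p+1$ coordinates of $\theta$. It also specifies a model $f$ that reads only those coordinates. Fill the remaining coordinates with independent uniform signs.

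For each label $y$, draw $N=\lceil e^{d/100}\rceil$ independent *prototypes* from the padded law $\pi_y$. The task chooses a uniform label and a uniform prototype of that label, and adds $Z$. With probability $1-o(1)$:

1. The task has the required sub-Gaussian constant, by Lemma 2.
2. The robust error of $f$ is within $o(1)$ of its population value, by Hoeffding's inequality.
3. Any two prototypes differ in at least $d/8$ padding coordinates. The failure probability is at most $4N^2e^{-d/16}$.

By item 3, prototypes are at least $\sqrt{d/2}$ apart. Under a perturbation of norm $\sqrt d/10$, the nearest-prototype rule $f^*$ can err only if $Z$ has a component of at least $\sqrt d/4$ toward another prototype. Thus $\mathrm{err}_{\sqrt d/10}(f^*)\le2Ne^{-d/32}=o(1)$.

The defender sees $o(N)$ samples. With probability $1-o(1)$, none of them uses the index of the test prototype. Conditionally on this event, and averaging over the prototypes, the test pair is a fresh draw from the population, independent of the samples and of $P$.

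It therefore suffices to prove each bound for a fresh population test pair, with $\varepsilon/2$ in place of $\varepsilon$. Averaging then yields a fixed instance with all the stated properties.

### C.2 Proof of Theorem 4

We encode the label so that it can be decoded robustly at noise variance $1$, but is hidden at a slightly larger variance. Let $m=\lfloor c\sqrt d/(1+r)\rfloor$. We may give the defender exactly $m$ triggered samples. Put $w=1/(400+m)$.

**The code.** For $\omega\in\{\pm1\}^p$ and $\nu\in[1,2]$, let $\gamma_\nu(\cdot\mid\omega)$ be the density of $N(\omega,\nu I_p)$. Let $\bar\gamma_\nu$ be its average over uniform $\omega$, and define

$$\iota_\nu(\omega,q)=\log\frac{\gamma_\nu(q\mid\omega)}{\bar\gamma_\nu(q)}=\sum_{j=1}^p\log\frac2{1+e^{-2\omega_jq_j/\nu}}.$$

This function is $(2\sqrt p/\nu)$-Lipschitz in $q$. Under $q\sim\gamma_\nu(\cdot\mid\omega)$, its variance is at most $4p$ by the Gaussian Poincaré inequality. Its mean is $p\mathcal I(\nu)$, where $\mathcal I(\nu)>0$ is the mutual information between a uniform sign and its observation in Gaussian noise of variance $\nu$.

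By [23], $\mathcal I'(\nu)=-\mathrm{mmse}(\nu)/(2\nu^2)$, where $\mathrm{mmse}(\nu)$ is the least mean squared error in estimating the sign. This error is bounded below on $[1,2]$. So for an absolute $c_0>0$,

$$G:=\tfrac p4\big(\mathcal I(1)-\mathcal I(1+w)\big)\ge c_0pw.$$

Since $400+m\le401c\sqrt d/(1+r)$, choosing $c$ small makes $G/((1+r)\sqrt p)$ larger than any prescribed constant.

For each label, draw $M$ independent uniform codewords in $\{\pm1\}^p$, where

$$M=\big\lceil e^{p\mathcal I(1)-3G}\big\rceil=\big\lceil e^{p\mathcal I(1+w)+G}\big\rceil.$$

Let $f_0(q)$ be the label of a codeword maximizing $\iota_1(\omega,q)$.

**Robust decoding at variance $1$.** The true codeword scores at least $p\mathcal I(1)-G$, except with probability $4p/G^2$. An independent uniform $\omega$ satisfies $\mathbb E_\omega e^{\iota_1(\omega,q)}=1$. By Markov's inequality and a union bound, all other codewords score at most $p\mathcal I(1)-2G$, except with probability $4e^{-G}$.

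A perturbation of norm $r$ changes each score by at most $2r\sqrt p<G/2$. Averaging over the code, we obtain

$$\mathbb E\,\mathrm{err}_r(f_0)\le4p/G^2+4e^{-G}.\tag{12}$$

**Hiding at variance $1+w$.** Drop the subscript $1+w$. Let $H_y$ be the average of $\gamma(\cdot\mid\omega)$ over the $M$ codewords of label $y$. Split each term according to whether $\iota(\omega,q)$ exceeds $\tau=p\mathcal I(1+w)+G/2$.

The part above $\tau$ has mass at most $16p/G^2$, by Chebyshev's inequality. At each $q$, the average of the remaining parts has variance at most $e^\tau\bar\gamma(q)^2/M$. Integrating its standard deviation over $q$ gives

$$\mathbb E\|H_y-\bar\gamma\|_1\le32p/G^2+e^{-G/4}.\tag{13}$$

By (12), (13), Markov's inequality and Lemma 2, we can fix a code such that

$$\mathrm{err}_r(f_0)\le\varepsilon/4,\qquad\mathrm{TV}(H_0,H_1)\le\varepsilon,$$

and the codewords of each label form an $O(1)$-regular law. Lemma 2 applies because $M\ge e^{p\mathcal I(2)}$.

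**The instance.** Let $\pi_y$ be a uniform codeword of label $y$ followed by a zero. Put $A=\sqrt d/40$. The model $f$ outputs $1$ if coordinate $p+1$ exceeds $A/2$, and otherwise applies $f_0$ to the first $p$ coordinates. The trigger is

$$P=(P_1,A,0,\dots,0),\qquad P_1\sim N(0,I_p/400).$$

For small $c$, the population robust error of $f$ is at most $\varepsilon/4+o(1)$. The attack succeeds with probability $1-o(1)$. Also $A\le\|P\|\le\sqrt d/20$ with probability $1-o(1)$.

Reveal to the defender the prototypes behind all its samples. Its information about $P_1$ then consists of $m$ observations of $P_1$ in standard Gaussian noise. The posterior of $P_1$ is $N(\bar P,wI_p)$ for a known $\bar P$.

Given this information, the first $p$ coordinates of a fresh triggered input of label $y$ have law $H_y$ translated by $\bar P$. The other coordinates are independent of these and of $y$. The defender's accuracy is thus at most $\frac12+\frac12\mathrm{TV}(H_0,H_1)\le\frac12+\frac\varepsilon2$. Section C.1 completes the proof. ∎

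### C.3 Proof of Theorem 5

**(a)** Put $a^2=C(1+r)/\sqrt d$, and take $c$ small enough that $a\le1/20$. Let $\pi_0$ be the point mass at zero. Let $\pi_1$ be uniform on $\{\pm a\}^p\times\{0\}$. Draw $P$ from $\pi_1$ and extend it by zeros. Then $d^{1/4}\le\|P\|\le\sqrt d/20$.

The norm of the first $p$ coordinates of $x$ has variance at most $1$ in each class. Its second moment is $p$ in class $0$ and $p(1+a^2)$ in class $1$. Moreover,

$$\sqrt{p(1+a^2)}-\sqrt p\ge C(1+r)/5.$$

Let $f$ threshold this norm halfway between the two square roots. For large $C$, Chebyshev's inequality gives robust error at most $\varepsilon/2$ in each class. It also gives attack success at least $1-\varepsilon/2$ for every value of $P$.

The model and the clean samples are independent of $P$. Given them, a fresh triggered input of class $0$ has exactly the law of a fresh clean input of class $1$. So $F$ outputs $1$ on the two with equal probability.

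**(b)** Put $A=C_1(1+r)$, with $C_1$ large in terms of $\varepsilon$, and take $c$ small enough that $A\le\sqrt d/20$. Let $\pi_y$ be the point mass at $Ay\,e_{p+1}$, and let $P=Ae_{p+1}$. These laws are $O(A)$-regular.

Let $f$ threshold coordinate $p+1$ at $A/2$. It has the required robust error and attack success. Again a fresh triggered input of class $0$ has exactly the law of a fresh clean input of class $1$, now even given $P$.

Section C.1 completes both parts. ∎

### C.4 Proof of Proposition 6

Reveal $\theta$ for every sample and for the test input. The posterior of $P$ is $N(\bar P,wI_d)$, where

$$w=\frac1{m+d/\rho^2}\le\frac{\rho^2}d,\qquad\mathbb E\|\bar P\|^2=\rho^2-dw\le\frac{m\rho^4}d.$$

The detector must distinguish $N(\bar P,(1+w)I_d)$ from $N(0,I_d)$. The relative entropy of the first with respect to the second is at most $\|\bar P\|^2/2+dw^2/4$. Its expectation is at most $(m+1)\rho^4/(2d)$. Pinsker's and Jensen's inequalities give the claim. ∎
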